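# A short proof of the separation theorem for polyhedral conic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyhedral conic functions (PCF) algorithm of Gasimov and Ozturk separates two nonempty disjoint finite sets $A,B\subset\mathbb R^n$ by solving a sequence of linear programs. This note gives a proof of their theorem in a few lines. Each function generated is evaluated at its own centre, which gives termination within $|A|$ iterations. The stopping test and the constraints then state that the output is at most $-1$ on $A$ and at least $1$ on $B$. The argument applies to arbitrary feasible points of the subproblems, whether optimal or not. Examples show that the iteration bound is attained and that the constraint used to prove termination cannot be relaxed.

*Keywords:* Separability; Polyhedral conic functions; Finite termination; Linear programming; Classification

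## 1. Introduction

Given two nonempty disjoint finite sets $A$ and $B$ in $\mathbb R^n$, the separation problem asks for a function of a prescribed type that is negative on $A$ and positive on $B$. An affine function suffices exactly when the convex hulls of the sets are disjoint. For overlapping hulls, Bennett and Mangasarian [1] used linear programming (LP) to find a hyperplane of least average error. Astorino and Gaudioso [2] used several hyperplanes to enclose one set in a polyhedron. Bagirov [3] showed that max–min combinations of affine functions separate any two disjoint finite sets.

Gasimov and Ozturk [4] introduced the PCF algorithm, whose output is a minimum of polyhedral conic functions. Their main result [4, Theorem 2.3] states that the algorithm stops and that its output strictly separates $A$ and $B$. Ozturk, Bagirov and Kasimbeyli [5] later built an incremental classifier from these functions, and Ceylan and Öztürk [6] regularized and relaxed the subproblems. Ceylan and Birbil [7, Proposition 1] gave a separability criterion in terms of distances to an anchor point, which concerns the existence of a separator and not the behaviour of the algorithm. I know of no earlier proof of the theorem simpler than the original.

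The original proof has three stages. It constructs a special function separating one point of $A$ from $B$, forms a partition of $A$ into separated subsets, and checks the sign of the minimum on each subset. One step is left open there. The LP need not return the special function, and the algorithm deletes a point only when the returned function is at most $-1$ at that point, so negativity is not enough.

In this note termination follows from a single evaluation: every feasible function is at most $-1$ at its own centre. The open step therefore never arises. The partition is not needed either, because the stopping test is already the required inequality on $A$. The special function serves only to show that the LP is feasible.

The original proof is itself short, and the simplification lies in the choice of argument, not in new tools. The feasible point used below comes from [4], where the bound $|A|$ is also stated. The inequality at the centre is mentioned in the geometric discussion preceding the theorem in [4], but the proof there does not apply it to the function returned by the LP. The general pattern of covering a chosen positive example, excluding all negative ones and repeating is familiar from separate-and-conquer rule learning [8].

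Section 2 contains the algorithm, the proof, a corollary and two examples. Section 3 applies the proof to variants of the classifier, and Section 4 concludes.

## 2. Polyhedral conic functions and the separation theorem

The functions in question have the form

$$g_{(w,\xi,\gamma,c)}(x)=w'(x-c)+\xi\|x-c\|_1-\gamma, \tag{1}$$

where $w,c\in\mathbb R^n$, $\xi,\gamma\in\mathbb R$, and $w'x$ denotes the scalar product. We call $c$ the *centre*. For fixed $c$ and $x$, expression (1) is linear in $(w,\xi,\gamma)$.

### 2.1 *The algorithm*

Let $m=|A|$. Up to notation, the following is the algorithm of [4].

**Initialization.** Put $l=1$ and $A_1=A$.

**Step 1.** Choose any $c^l\in A_l$ and solve the linear program

$$(P_l)\qquad \min\ \frac1m\sum_{a\in A}y_a \tag{2}$$

subject to

$$g_{(w,\xi,\gamma,c^l)}(a)+1\le y_a,\qquad \forall a\in A_l, \tag{3}$$

$$g_{(w,\xi,\gamma,c^l)}(b)\ge 1,\qquad \forall b\in B, \tag{4}$$

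$$y=(y_a)_{a\in A}\in\mathbb R^m_+,\quad w\in\mathbb R^n,\quad \xi\in\mathbb R,\quad \gamma\ge1. \tag{5}$$

With $(w^l,\xi^l,\gamma^l,y^l)$ the solution found, put $g_l=g_{(w^l,\xi^l,\gamma^l,c^l)}$.

**Step 2.** Obtain $A_{l+1}$ from $A_l$ by deleting the points $a$ with $g_l(a)\le-1$. If $A_{l+1}\ne\emptyset$, increase $l$ by one and return to Step 1.

**Step 3.** Output $g=\min_l g_l$.

### 2.2 *Termination and separation*

One textbook fact is used: a feasible linear minimization problem whose objective is bounded below has an optimal solution [9, Chapter 2]. It is needed, here as in [4], only so that the instruction "solve" in Step 1 can be carried out.

**Theorem 2.1.** *Let $A,B\subset\mathbb R^n$ be nonempty, finite and disjoint. Then each $(P_l)$ has an optimal solution. For every choice of centres and solutions, the PCF algorithm stops after at most $m=|A|$ iterations, and*

$$g(a)\le-1\quad\forall a\in A,\qquad\qquad g(b)\ge1\quad\forall b\in B. \tag{6}$$

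*The same holds if Step 1 returns any feasible point in place of an optimal one.*

*Proof.* Since $c^l\notin B$, the choice $w=0$, $\gamma=1$ satisfies (4) for large $\xi$, and then (3) and (5) for large $y$. The objective is nonnegative, so $(P_l)$ has an optimal solution.

Whichever feasible point is returned, (1) and (5) give

$$g_l(c^l)=-\gamma^l\le-1,$$

so Step 2 deletes $c^l$. Hence within $m$ iterations every $a\in A$ is deleted, which means that $g_l(a)\le-1$ for some $l$. By (4), $g_l\ge1$ on $B$ for every $l$. These two statements are (6). ∎

In particular $g<0$ on $A$ and $g>0$ on $B$, so this proves [4, Theorem 2.3] in full.

A partition of $A$ like the one in [4, Corollary 2.4] now follows from the theorem, provided that the functions are kept convex.

**Corollary 2.2.** *Let $A$ and $B$ be as in Theorem 2.1, and add the constraint $\xi\ge0$ to each $(P_l)$. Then the theorem remains valid, and the sets $D_l=A_l\setminus A_{l+1}$ partition $A$ into parts whose convex hulls do not meet $B$.*

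*Proof.* The feasible point in the proof above has $\xi>0$, so that proof applies unchanged. Every point of $A$ is deleted exactly once. Each $g_l$ is now convex and at most $-1$ on $D_l$, hence on $co(D_l)$, while it is at least $1$ on $B$. ∎

The added constraint matters for the convex hulls. Take $A=\{(0,0),(1,1),(1,-1)\}$ and $B=\{(1,0)\}$, with centre $(0,0)$. The function $4x_1-2\|x\|_1-1$ equals $-1$ on $A$ and $1$ on $B$, so it is optimal for the original $(P_1)$, with $y=0$. It gives $D_1=A$, whose convex hull contains $(1,0)$.

The first example below shows that the existence of a feasible function separating the centre from $B$ does not by itself imply termination. It also shows that the constant in $\gamma\ge1$ cannot be lowered.

**Example 2.3.** Fix $0<\theta<1$ and replace $\gamma\ge1$ in (5) by $\gamma\ge\theta$. Take $A=\{-2,0,2\}$ and $B=\{-1,1\}$ in $\mathbb R$, with centre $0$. The function $2|x|-1$ is feasible and separates $0$ from $B$.

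Constraint (4) reads $\xi\pm w\ge1+\gamma$, so (3) gives

$$y_0\ge1-\gamma,\qquad y_{\pm2}\ge2(\xi\pm w)-\gamma+1\ge3+\gamma.$$

Thus $y_{-2}+y_0+y_2\ge7+\gamma\ge7+\theta$. The value $7+\theta$ is attained, and only with $\gamma=\theta$, $w=0$, $\xi=1+\theta$. The LP therefore returns

$$g_1(x)=(1+\theta)|x|-\theta.$$

This function is negative at the centre and positive on $B$, but it exceeds $-1$ everywhere. Nothing is deleted, and the run that always chooses the centre $0$ never stops.

The second example shows that the bound of $m$ iterations is sharp.

**Example 2.4.** Take $A=\{2,4,\dots,2m\}$ and $B=\{1,3,\dots,2m+1\}$ in $\mathbb R$. Both neighbours $c^l\pm1$ of any centre belong to $B$, so (4) gives $\xi^l\pm w^l\ge1+\gamma^l$. For $t\ge1$ it follows that

$$g_l(c^l\pm t)=t(\xi^l\pm w^l)-\gamma^l\ge1.$$

Each iteration therefore deletes only its centre, and every run takes exactly $m$ iterations.

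## 3. Application to variants of the classifier

In classification, $A$ and $B$ are the two training classes, and (6) says that the sign of $g$ labels every training point correctly. For nonempty disjoint finite classes, both (6) and the bound of $m$ iterations survive the following changes.

- **Choice of centre.** Any rule for selecting $c^l\in A_l$ is allowed. This includes the modified algorithm of [4, Section 2.1.2], which tries every remaining point and keeps the best.
- **Choice of solution.** The objective may be changed, or the solver stopped early, provided that a point satisfying (3)–(5) is returned.
- **Choice of distance.** The term $\|x-c\|_1$ may be replaced by any real function $d(x,c)$ with $d(c,c)=0$ and $d(b,c)>0$ for all $c\in A$, $b\in B$. These are the only properties of the norm used in the proof of Theorem 2.1.

The argument does not cover variants that relax (4) or choose centres outside $A_l$, and it gives no information about accuracy on unseen data.

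## 4. Conclusions

For nonempty disjoint finite sets, each assertion of the Gasimov–Ozturk theorem can be read from one line of the algorithm. The constraint $\gamma\ge1$ forces the deletion of the centre and so gives termination. The deletion rule gives $g\le-1$ on $A$, and constraint (4) gives $g\ge1$ on $B$. Neither the optimality of the LP solutions nor the geometry of polyhedral cones is needed.
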